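# Saturation Rates for Local Polynomial Projection with General Windows

Claude

*Autonomous unpublished manuscript*

*Abstract:* Local polynomial projection averages weighted least squares fits of degree $p$, using the same nonnegative weights for fitting and for averaging. On the line, its interior bias is known to have order $2(p+1)$ for $p\le3$. We ask how much can be gained when the windows are arbitrary functions of the design. The design is random with a smooth positive density, and risk is measured at interior design points. On the line, and for unimodal windows in any dimension $d$, the best rate over smooth regression functions is $n^{-4(p+1)/(4(p+1)+d)}$. In the plane with $p\ge1$, thin curved windows raise the order to $2N=(p+1)(p+2)$, and the best rate over all windows is exactly $(\log n/n)^{2N/(2N+1)}$. The order $2(p+1)$ can be exceeded if and only if $d\ge2$ and $p\ge1$. For fixed $d$, the best order grows like $p^2$ when $d$ is even and like $p^{2d/(d+1)}$ when $d$ is odd.

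*Key words and phrases:* Bias reduction, lower bound, projection, random forest, saturation, spatial smoothing, varying bandwidth.

## 1. Introduction

Local polynomial projection (Huang and Chen (2008); He and Huang (2009)) retains each locally fitted polynomial in full and averages the fits that cover a given point. Its smoother matrix is symmetric and shrinking. For one covariate and $p\le3$, Huang and Chan (2014) showed that the interior bias is of order $h^{2(p+1)}$, twice the approximation order of a single fit. They left varying bandwidths and spatial smoothing for later work. In this paper, we allow windows of any size and shape and ask whether doubling is the most that such averaging can achieve. It is on the line. In the plane, the limit is instead twice the number of local coefficients. Local cubic projection, for example, can reach order 20 rather than 8.

Related results exist for forests, which also average local fits. For constant leaves, Arlot and Genuer (2014) and Mourtada, Gaïffas, and Scornet (2020) showed that averaging can raise the order from one to two. Lower bounds for particular forests were given by Arlot and Genuer (2014) and Klusowski (2021). Zhang, Ji, and Bradic (2024) reached order $p+1$ with leaves of degree $p$. Cattaneo, Klusowski, and Underwood (2023) obtained higher orders from signed combinations of forests, which are outside our class. For $p=0$ the smoother has nonnegative entries, and saturation at order two is familiar. For $p\ge1$ the entries change sign. In that case we know of no earlier lower bound covering all windows, and of no projection estimate of order above $2(p+1)$.

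Section 2 defines the class of estimators. In Section 3, Theorem 1 identifies cases where doubling is optimal, Theorem 2 gives the exact rate in the plane, including a necessary logarithm, and Theorem 3 treats general dimensions. Section 4 states a risk bound for curved windows, Theorem 4, and derives all our upper bounds from it in four examples. Section 5 has concluding remarks. The remaining proofs are in the Appendix.

## 2. Projection with General Windows

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $Y=m(X)+\varepsilon$. We use the following Conditions (A).

**(A1)** $X$ has a density $f$ on $[0,1]^d$ that is positive and infinitely differentiable on the closed cube.

**(A2)** $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

Write $\Pi_p$ for the polynomials of total degree at most $p$, and $N=\binom{p+d}{d}$ for its dimension. The interior region is $Q=[1/4,3/4]^d$. The volume of a set $B$ is $|B|$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

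### 2.1. Window systems

A *window system* is a measurable family of functions $w_\omega\ge0$, together with a $\sigma$-finite measure $\mu$ on the indices $\omega$, such that

$$\int w_\omega(X_i)\,d\mu(\omega)\le1\quad\text{for all }i,\text{ with equality when }X_i\in Q. \tag{2.1}$$

The system may depend on the design in any way, but not on the responses. Let $W_\omega$ be diagonal with entries $w_\omega(X_i)$, and let $\mathbf X$ be the $n\times N$ design matrix of $\Pi_p$. The projection estimate is $H\mathbf y$, where

$$H=\int W_\omega\mathbf X(\mathbf X^TW_\omega\mathbf X)^+\mathbf X^TW_\omega\,d\mu(\omega) \tag{2.2}$$

and $+$ denotes the Moore–Penrose inverse. Translates of a single kernel on the line give the matrix $H_p^*$ of Huang and Chan (2014).

We identify a function with its vector of values at the design points, and put

$$\langle g,g'\rangle=\frac1n\sum_i g(X_i)g'(X_i),\qquad \|g\|_\omega^2=\frac1n\sum_iw_\omega(X_i)g(X_i)^2,$$

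and $\|g\|^2=\langle g,g\rangle$. Let $P_\omega g\in\Pi_p$ be a least squares fit to $g$ in $\|\cdot\|_\omega$. Then

$$(Hg)_i=\int w_\omega(X_i)(P_\omega g)(X_i)\,d\mu,\qquad \langle g,Hg\rangle=\int\|P_\omega g\|_\omega^2\,d\mu. \tag{2.3}$$

In particular, $H$ is symmetric with eigenvalues in $[0,1]$.

Fix $\Lambda\ge1$. A system is *unimodal* if, on $Q$, each window satisfies $v_\omega\le w_\omega\le\Lambda v_\omega$ for some $v_\omega\ge0$ whose level sets $\{v_\omega>t\}$ are convex. This covers unimodal kernels with varying bandwidth matrices, provided the normalizing factor needed for (2.1) stays between positive constants. It also covers forests that choose convex leaves without the responses and fit a polynomial to all the data in each leaf.

### 2.2. Risk and saturation

The conditional mean squared error over interior design points is

$$R(H,m)=\|1_Q(I-H)m\|^2+\sigma^2V,\qquad V=\frac1n\sum_{X_i\in Q}\sum_{j=1}^nH_{ij}^2 .$$

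We call $\rho_n$ the *saturation rate* of a class of window systems if both of the following hold.

**(U)** Some sequence of systems in the class has $ER(H,m)=O(\rho_n)$ for every $m\in C^\infty([0,1]^d)$.

**(L)** There are $c>0$ and a fixed finite set $\mathcal F\subset C^\infty([0,1]^d)$ such that, with probability tending to one, every system in the class has $\max_{m\in\mathcal F}R(H,m)\ge c\rho_n$.

Thus (L) applies even to windows chosen with knowledge of $\mathcal F$, $f$, and $\sigma$.

The usual optimal rate for smoothness $s$ is $n^{-2s/(2s+d)}$ (Stone (1982)). Accordingly, the *saturation order* $s^*(p,d)$ is the supremum of those $s$ for which (U) holds at this rate in the class of all systems. If (L) holds for all systems at this rate, then $s^*(p,d)\le s$.

## 3. Saturation Rates

### 3.1. Where doubling is the limit

**Theorem 1.** *Under Conditions* (A), *the saturation rate is $n^{-4(p+1)/(4(p+1)+d)}$ for*

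(a) *the class of unimodal systems, for every $d\ge1$ and $p\ge0$;*

(b) *the class of all systems, when $d=1$ or $p=0$.*

The point of Theorem 1 is its lower bound, since a fixed bandwidth attains the rate. On the line, the order found by Huang and Chan (2014) cannot be improved by varying the bandwidth, by using asymmetric or disconnected windows, or by adapting the windows to the observed design.

### 3.2. Two orders for each coefficient

**Theorem 2.** *Let $d=2$, $p\ge1$, and $N=(p+1)(p+2)/2$. Under Conditions* (A), *the saturation rate of the class of all systems is*

$$\Big(\frac{\log n}{n}\Big)^{2N/(2N+1)} .$$

*It is attained, for every $m\in C^{2N}([0,1]^2)$, by nonrandom windows that do not depend on $f$. In particular, $s^*(p,2)=(p+1)(p+2)$.*

Table 1. Saturation orders and rates in the plane.

| $p$ | order, unimodal | rate, unimodal | order, all windows | rate, all windows |
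|---|---|---|---|---|
| 1 | 4 | $n^{-4/5}$ | 6 | $(\log n/n)^{6/7}$ |
| 2 | 6 | $n^{-6/7}$ | 12 | $(\log n/n)^{12/13}$ |
| 3 | 8 | $n^{-8/9}$ | 20 | $(\log n/n)^{20/21}$ |

The gain has a simple source. A plane fitted to data near a parabola acts as a quadratic along that parabola. More generally, along a suitable curve, the $N$ coefficients act as those of a univariate polynomial of degree $N-1$. Averaging over translations doubles the resulting order $N$. Such a window holds few observations, but averaging over rotations recovers the variance of a round window up to a logarithm.

Hjort and Jones (1996) observed, in univariate density estimation, that the number of local parameters governs the bias order. Comparing monomials with Taylor coefficients along a curve is classical; see, e.g., Bombieri and Pila (1989). The logarithm arises as it does in Córdoba's (1977) estimate for rotated thin rectangles. The lower bound in Theorem 2 shows that it cannot be avoided, because a small bias forces the windows to concentrate near curves.

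### 3.3. Even and odd dimensions

**Theorem 3.** *Under Conditions* (A), *the following hold.*

(a) *$s^*(p,d)>2(p+1)$ if and only if $d\ge2$ and $p\ge1$.*

(b) *With $k=\lceil d/2\rceil$, there are positive constants $c_d,C_d$ depending only on $d$ such that, for all $p\ge0$,*

$$c_d(p+1)^{d/k}\le s^*(p,d)\le C_d(p+1)^{d/k}.$$

To see why parity matters, note that rotating a $j$-dimensional surface produces an equivalent kernel with a singularity $|v|^{j-d}$. Up to a logarithm, this is square integrable only when $j\ge d/2$. On such a surface, $N$ coefficients give approximation order about $N^{1/j}$, so the best choice is $j=\lceil d/2\rceil$.

The upper bounds on risk in Theorems 1–3 are proved in Section 4, and the lower bounds in the Appendix.

## 4. Examples Using Curved Windows

A *bent box* with half-widths $a_1,\ldots,a_d$ is a set $B=\Psi(\prod_i[-a_i,a_i])$ of the following kind. Each $\Psi_i$ is a polynomial in the first $i$ coordinates $t_1,\ldots,t_i$, has degree at most $C$, and satisfies $C^{-1}\le\partial\Psi_i/\partial t_i\le C$ on the box. Both $\Psi$ and the $a_i$ may depend on $n$.

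Let $G=\lambda O$, where $\lambda$ is uniform on $[1,2]$ and $O$ is an independent Haar orthogonal matrix. The system generated by $B$ is

$$w_{z,G}=|GB|^{-1}1_{z+GB},$$

with $\mu$ the product of Lebesgue measure in $z\in\mathbb R^d$ and the law of $G$. It satisfies (2.1).

**Theorem 4.** *Assume Conditions* (A). *Let $\nu$ be a fixed positive integer and let $r=r_n\to0$. Suppose that $B$ is a bent box and that there are $q_\alpha\in\Pi_p$ with*

$$|u|^\nu\le Cr,\qquad |u^\alpha-q_\alpha(u)|\le Cr\qquad(u\in B,\ |\alpha|<\nu). \tag{4.1}$$

*Let $\theta_i\in[0,2]$ have sum $d$. For $m\in C^{2\nu}([0,1]^d)$ and large $n$, the system generated by $B$ satisfies*

$$E\|1_Q(I-H)m\|^2\le C\Big\{r^4+\frac1{(n|B|)^2}\Big\},$$

$$EV\le C\Big\{\frac1{(n|B|)^2}+\frac{1+\log(\max a_i/\min a_i)}{n\prod_ia_i^{\theta_i}}\Big\}.$$

In the examples we use $|B|\asymp\prod_i a_i$.

**1. Cubes.** Take $B=[-h,h]^d$, $\nu=p+1$, $r=h^{p+1}$, and $\theta_i=1$. The windows are convex. The choice $h=n^{-1/(4(p+1)+d)}$ proves (U) in Theorem 1.

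**2. Arcs in the plane.** Let

$$B=\{(t,\ (1+t)^{p+1}-1+\xi):\ |t|\le h,\ |\xi|\le h^N\}.$$

On the central curve $\xi=0$,

$$(1+u_1)^i(1+u_2)^j=(1+t)^{i+(p+1)j}.$$

The $N$ exponents $e=i+(p+1)j$ with $i+j\le p$ are distinct. Since $\binom el$ is a polynomial in $e$ of exact degree $l$, the matrix of Taylor coefficients $\binom el$, $0\le l<N$, is nonsingular by Vandermonde's determinant. Hence each monomial $u^\alpha$ agrees on the curve, modulo $t^N$, with some $q_\alpha\in\Pi_p$ independent of $h$. Their difference is $O(h^N)$ on the curve, and therefore on $B$.

So (4.1) holds with $\nu=N$ and $r=h^N$. With $\theta=(2,0)$,

$$ER(H,m)\le C\Big\{h^{4N}+\frac1{(nh^{N+1})^2}+\frac{\log(1/h)}{nh^2}\Big\}.$$

Take $h=(\log n/n)^{1/(4N+2)}$. Then $nh^{N+1}\ge h^{-3N-1}$, so the middle term is negligible. This proves (U) in Theorem 2.

**3. Surfaces of half the dimension.** Let $d\ge2$, $k=\lceil d/2\rceil$, and $k'=d-k$. For an integer $b\ge1$, put

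$$b_j=1+j\,k!\,b\quad(1\le j\le k),\qquad M=\prod_jb_j,\qquad s=b^d .$$

The $b_j$ are pairwise coprime. Indeed, a common prime factor of $b_i$ and $b_j$ would divide $jb_i-ib_j=j-i$, hence $k!$, which is impossible. Assume that $2d^2M\le p+1$.

Write $z_j=1+t_j$, and define $B$ by

$$u_j=z_j^{\,b_j^{k'}}-1\quad(1\le j\le k),\qquad u_{k+1+l}=\prod_{j=1}^kz_j^{\,b_j^l}-1+\xi_l\quad(0\le l<k'),$$

where $|t_j|\le h$ and $|\xi_l|\le h^s$. Let $\mathfrak a$ be the ideal of polynomials in $u$ whose restriction to $\xi=0$ has no term of total degree below $s$ in $t$.

We claim that every polynomial is congruent modulo $\mathfrak a$ to one of degree below $2dM$. Take any integers $e_j\in[Mb_j^{k'},2Mb_j^{k'})$. By the Chinese remainder theorem, we can choose integers $c_0,\ldots,c_{k'-1}\in[0,M)$ successively so that

$$\sum_{l'\le l}c_{l'}b_j^{l'}\equiv e_j\pmod{b_j^{l+1}}\qquad\text{for all }j\text{ and }l.$$

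Since $\sum_lc_lb_j^l<Mb_j^{k'}$, we get $e_j=i_jb_j^{k'}+\sum_lc_lb_j^l$ with integers $0\le i_j<2M$. On $\xi=0$, therefore,

$$\prod_jz_j^{e_j}=\prod_j(1+u_j)^{i_j}\prod_l(1+u_{k+1+l})^{c_l},$$

and the right side has degree below $2dM$. Because $s\le Mb_j^{k'}$, the span of these products contains $\prod_jz_j^{Mb_j^{k'}}$ times any polynomial in $t$ of degree below $s$. The first factor equals 1 at $t=0$, so it is invertible modulo terms of degree at least $s$. The claim follows.

A monomial of degree at least $2d^2M$ factors as $g_0g_1\cdots g_d$, where $g_1,\ldots,g_d$ are monomials of degree $2dM$. Choose $\tilde g_i$ of lower degree with $g_i-\tilde g_i\in\mathfrak a$. Subtracting $g_0\prod_{i\ge1}(g_i-\tilde g_i)\in\mathfrak a^d$ from the monomial lowers its degree. By induction, every polynomial is congruent modulo $\mathfrak a^d$ to a member of $\Pi_p$.

A fixed member of $\mathfrak a$ is $O(h^s)$ on $B$, so a fixed member of $\mathfrak a^d$ is $O(h^{ds})$. Thus (4.1) holds with $\nu=ds$ and $r=h^{ds}$. Take $\theta_j=d/k$ for $j\le k$, $\theta_j=0$ otherwise, and $h=n^{-1/(4ds+d)}$. Since $|B|\ge ch^{ds}$, Theorem 4 gives $ER(H,m)=O(h^{4ds}\log n)$. Hence $s^*(p,d)\ge2db^d$.

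As $M\le\{(k+1)!\,b\}^k$, we may take $b\ge c_d(p+1)^{1/k}$ once $p$ is large in terms of $d$. This proves the left inequality in Theorem 3(b). Example 1 covers the remaining $p$, and the case $d=1$. The exponent $d/k$ here was suggested by the zero estimates of Masser (1981).

**4. A gain in every positive degree.** Let $d\ge2$, $p\ge1$, $k'=\lfloor d/2\rfloor$, $\delta=1/(2d+p)$, and $\tau=h^{-\delta}$. Use coordinates $(x_1,\ldots,x_{k'},v,y_1,\ldots,y_{k'})$, omitting $v$ when $d$ is even. Define $B$ by

$$|x_1|\le h\tau,\qquad |x_j|\le h\ \ (j\ge2),\qquad |v|\le h/\tau,\qquad \Big|y_j-\frac{x_1x_j}{h\tau^{p+2}}\Big|\le h\tau^{-2p-2}\ \ (j\ge1).$$

On $B$, every coordinate is $O(h\tau)$, and $|y_j|\le2h\tau^{-p}$. A monomial of degree $p+1$ is therefore $O(h^{p+1})$ if it contains some $y_j$, if it omits $x_1$, or if it equals $x_1v^p$. Every other such monomial is divisible by some $x_1x_j$. Replacing this factor by $h\tau^{p+2}y_j$ gives a member of $\Pi_p$, with error

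$$O\{h^2\tau^{-p}(h\tau)^{p-1}\}=O(h^{p+1}).$$

Also $(h\tau)^{p+2}\le h^{p+1}$. So (4.1) holds with $\nu=p+2$ and $r=h^{p+1}$.

Take $\theta=2$ on the $x_j$, $\theta=1$ on $v$, and $\theta=0$ on the $y_j$. Then $\prod a_i^{\theta_i}\ge h^d\tau$. For $h=n^{-1/(4(p+1)+d-\delta)}$,

$$n|B|\ge h^{-4(p+1)}\tau^{-1-2d(p+1)}\ge h^{-2(p+1)}.$$

Theorem 4 gives $ER(H,m)=O(h^{4(p+1)}\log n)$, so $s^*(p,d)\ge2(p+1)d/(d-\delta)$. Together with Theorem 1(b), this proves Theorem 3(a).

## 5. Concluding Remarks

We have found the saturation rate of local polynomial projection for all windows in dimensions one and two, and for unimodal windows in every dimension. The lower bounds for arbitrary windows use only that each local fit is a weighted projection onto a space of dimension at most $N$. In dimensions one and two, therefore, no other linear local model with $N$ coefficients gives a faster rate.

For $d\ge3$ and $p\ge1$, the exact value of $s^*(p,d)$ remains open. Our results do not cover windows chosen from the responses, or two-step estimators whose fitting and averaging weights differ. The upper bounds concern interior risk. Their constants may be large, and we make no claim about moderate sample sizes.

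## Appendix

Throughout, $n$ is sufficiently large.

### A.1. Proof of Theorem 4

Let $U,U'$ be independent and uniform on $B$. The map $\Psi$ is injective on its box, with Jacobian between positive constants. For $q\in\Pi_p$, the polynomial $q\circ\Psi$ has bounded degree. Rescaling the box and using equivalence of norms gives

$$\sup_Bq^2\le C\,Eq(U)^2\qquad(q\in\Pi_p). \tag{A.1}$$

Given the earlier coordinates, the condition $|\Psi_i-U_i'|\le t$ confines $t_i$ to an interval of length at most $\min(2a_i,Ct)$. By Fubini's theorem,

$$P(|U-U'|\le t)\le C\prod_i\min(1,t/a_i). \tag{A.2}$$

Both (4.1) and (A.1) also hold for $GB$, uniformly in $G$. Let $\Omega_0$ be the set of windows with $z\in[1/8,7/8]^d$. These windows lie in $[0,1]^d$ and include all those that meet $Q$, and $\mu(\Omega_0)\le1$.

*Population bias.* Fix $G$ and put $U_G=GU$. Let $\psi=(\psi_1,\ldots,\psi_N)^T$ be a basis of $\Pi_p$, orthonormal for the law of $U_G$, with $\psi_1=1$. By (A.1), $|\psi|\le C$ on $GB$. The matrix

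$$\Gamma(z)=E\{\psi(U_G)\psi(U_G)^Tf(z+U_G)\}$$

has eigenvalues at least $\min f$. Both $\Gamma$ and $\Gamma^{-1}$ have bounded derivatives up to order $\nu$. With $q_\alpha$ as in (4.1) for $GB$, define

$$e(z,u)=m(z+u)-\sum_{|\alpha|<\nu}\frac{\partial^\alpha m(z)}{\alpha!}q_\alpha(u),$$

$$\varrho(z,u)=e(z,u)-\psi(u)^T\Gamma(z)^{-1}E\{\psi(U_G)e(z,U_G)f(z+U_G)\}.$$

Thus $\varrho(z,\cdot)$ is the residual of the population least squares fit in the window $z+GB$.

Taylor's theorem applied to $\partial^\gamma m$, together with (4.1), gives $|\partial_z^\gamma e|\le Cr$ for $|\gamma|\le\nu$ and $u\in GB$. Hence $\Phi(z,u)=f(z+u)\varrho(z,u)$ also satisfies $|\partial_z^\gamma\Phi|\le Cr$. The normal equations say that $E\{\Phi(z,U_G)q(U_G)\}=0$ for all $z$ and all $q\in\Pi_p$. They remain true after differentiation in $z$. For $x\in Q$, expansion in the first argument therefore gives

$$\begin{aligned}f(x)E\varrho(x-U_G,U_G)&=E\Phi(x-U_G,U_G)\\&=\sum_{|\alpha|<\nu}\frac{(-1)^{|\alpha|}}{\alpha!}E\big[\partial_z^\alpha\Phi(x,U_G)\{U_G^\alpha-q_\alpha(U_G)\}\big]+O(r^2)=O(r^2).\end{aligned}$$

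Write $\varrho_\omega(x)=\varrho(z,x-z)$ for $\omega=(z,G)$. Averaging over $G$, we obtain

$$\int w_\omega(x)\varrho_\omega(x)\,d\mu=O(r^2)\quad\text{uniformly on }Q. \tag{A.3}$$

*Effect of the random design.* Put $n_*=n|B|$. For $\omega\in\Omega_0$, let

$$\hat\Gamma=\frac1n\sum_iw_\omega(X_i)(\psi\psi^T)(X_i-z),\qquad \hat\zeta=\frac1n\sum_iw_\omega(X_i)\psi(X_i-z)\varrho_\omega(X_i).$$

Their means are $\Gamma$ and $0$. Since $Ew_\omega(X)^2\le C/|B|$, we have, in Euclidean norm,

$$E|\hat\Gamma-\Gamma|^2\le C/n_*,\qquad E|\hat\zeta|^2\le Cr^2/n_* .$$

Call $\omega$ *bad* if $|\hat\Gamma-\Gamma|>\frac12\min f$, and *good* otherwise. A given window is bad with probability at most $C/n_*$. For a good window, $\|P_\omega\varrho_\omega\|_\omega^2=\hat\zeta^T\hat\Gamma^{-1}\hat\zeta\le C|\hat\zeta|^2$. For a bad one,

$$\|P_\omega\varrho_\omega\|_\omega^2\le\|\varrho_\omega\|_\omega^2\le Cr^2\hat\Gamma_{11}\le Cr^2|\hat\Gamma-\Gamma|^2 .$$

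Thus $E\|P_\omega\varrho_\omega\|_\omega^2\le Cr^2/n_*$.

Since $m-\varrho_\omega$ agrees on the window with a member of $\Pi_p$, we have $m-P_\omega m=\varrho_\omega-P_\omega\varrho_\omega$ at its design points. By (2.3), (A.3), and Jensen's inequality,

$$E\|1_Q(I-H)m\|^2\le Cr^4+2\int_{\Omega_0}E\|P_\omega\varrho_\omega\|_\omega^2\,d\mu\le C(r^4+r^2/n_*).$$

The bias bound follows from $2r^2/n_*\le r^4+n_*^{-2}$.

*Variance.* Let $H'$ and $H''$ be the contributions to (2.2) from the good and the bad windows in $\Omega_0$. The rows of $H$ with $X_i\in Q$ agree with those of $H'+H''$. The eigenvalues of $H''$ lie in $[0,1]$, and the integrand in (2.2) has trace at most $N/|B|$. Hence

$$n^{-1}E\sum_{i,j}(H_{ij}'')^2\le n^{-1}E\operatorname{tr}H''\le Cn_*^{-2}.$$

For the good windows, $|H_{ij}'|\le Cn^{-1}\kappa(X_i-X_j)$, where $\kappa(v)=\int w_\omega(x)w_\omega(x+v)\,d\mu$. The function $\kappa$ is the density of $G(U-U')$, and $\kappa\le1/|B|$. Separating the terms with $i=j$ gives

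$$n^{-1}E\sum_{i,j}(H_{ij}')^2\le Cn_*^{-2}+Cn^{-1}\int\kappa^2 .$$

For fixed $u\ne0$, the density of $Gu$ at $v$ is at most $C|v|^{-d}1\{|u|\le|v|\}$. So $\kappa(v)\le C|v|^{-d}P(|U-U'|\le|v|)$ almost everywhere, and (A.2) yields

$$\int\kappa^2\le C\int_0^\infty \phi(t)\,\frac{dt}t,\qquad \phi(t)=t^{-d}\prod_i\min(1,t/a_i)^2 .$$

Since $\min(1,t/a_i)^2\le(t/a_i)^{\theta_i}$, we have $\phi\le\prod_ia_i^{-\theta_i}$. Moreover, $\phi$ is proportional to $t^d$ below $\min a_i$ and to $t^{-d}$ above $\max a_i$. Integrating proves the variance bound. ∎

### A.2. Preliminaries for the lower bounds

The first lemma is a covering version of a standard type of sublevel set estimate; compare Carbery, Christ, and Wright (1999). The *$\eta$-grid* is the partition into half-open cubes of side $\eta$.

**Lemma 1.** *Let $q$ be a polynomial in $k$ variables, of degree at most $D$, whose coefficient vector has norm at least $c_1>0$. Let $Z\subset[-d,d]^k$ be a cube of side $\ell$ with edges parallel to the axes. If $D\ge1$ and $0<\eta\le\ell$, then $\{x\in Z:|q(x)|\le\eta^D\}$ meets at most $C(\ell/\eta)^{k-1}$ cells of the $\eta$-grid. Here $C$ depends only on $k,d,D,c_1$.*

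*Proof.* By equivalence of norms, $\max_\beta|\partial^\beta q(x)|\ge c_2>0$ on $[-d,d]^k$. Fix $b\ge3k$ with $c_2b^D\ge1$, and put $\lambda=b\eta$. We may assume that $\lambda\le1$ and $\eta^D<c_2$, since otherwise the number of cells is bounded.

Let $x$ belong to the sublevel set, and put $a=\max_\beta\lambda^{|\beta|}|\partial^\beta q(x)|$. Some $\beta\ne0$ contributes at least $c_2\lambda^D\ge|q(x)|$. So the maximum is attained at some $\beta\neq0$, and we can write $\partial^\beta q=\partial_jg$ with $g$ a derivative of $q$ of order $|\beta|-1$. For $y$ in the cell of $x$ and any $\gamma$, Taylor's formula gives

$$\lambda^{|\gamma|}|\partial^\gamma q(y)-\partial^\gamma q(x)|\le a(e^{k/b}-1)\le a/2 .$$

The whole cell therefore lies in the set $\{\partial_jg\ne0,\ |g|\le3\lambda|\partial_jg|\}$.

On a line in direction $j$ that meets this set, $g$ is a nonconstant polynomial. Its logarithmic derivative is $\sum_i(t-t_i)^{-1}$, summed over at most $D$ complex roots. Each point of the set is thus within $3D\lambda$ of a root, and the set has length at most $6D^2\lambda$ on the line. There are boundedly many pairs $(g,j)$, and all the cells lie in a cube of side $3\ell$. Their total volume is at most $C\ell^{k-1}\eta$. ∎

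*Test functions.* Let $Q_0=[1/3,2/3]^d$. Fix smooth functions $\chi,\tilde\chi$ with values in $[0,1]$, where $\chi\not\equiv0$ is supported in $Q_0$, and $\tilde\chi$ is supported in $Q$ and equals 1 on $Q_0$. Take

$$\mathcal F=\{\chi x^\alpha:|\alpha|\le N+d\}\cup\{\tilde\chi x_j^{p+1}:1\le j\le d\}.$$

*The design.* Let $n_A$ be the number of design points in $A$, and $P(A)=P(X\in A)$. For a class of sets of finite VC dimension, the relative deviation inequalities (Boucheron, Bousquet, and Lugosi (2005, Theorem 5.1)) and Sauer's lemma give the following. With probability tending to one, all $A$ in the class satisfy

$$n_A\le2nP(A)+C\log n,\qquad nP(A)\le2n_A+C\log n. \tag{A.4}$$

We apply this to the sets $\{g_1>0,\ g_2>0\}$ with $g_1,g_2\in\Pi_{2p+2}$, which include all open ellipsoids. In particular,

$$\text{a ball of radius }t\ge(\log n/n)^{1/d}\text{ contains at most }Cnt^d\text{ design points.} \tag{A.5}$$

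With probability tending to one, we also have $\|\chi\|^2\ge c_0:=\frac12E\chi(X)^2$, and no hyperplane contains $d+1$ design points. We fix a design with all these properties. No constant below depends on the window system.

*The common argument.* In each case we choose $r$ so that $r^4$ is the claimed rate; it is at most a negative power of $n$. We may assume that

$$\max_{g\in\mathcal F}R(H,g)\le r^4, \tag{A.6}$$

since otherwise there is nothing to prove. It then suffices to show that $V\ge cr^4$.

Each $g\in\mathcal F$ vanishes off $Q$ and has $\|g\|\le1$. By (2.1), (2.3), and (A.6),

$$\int\|g-P_\omega g\|_\omega^2\,d\mu=\langle g,(I-H)g\rangle\le\|1_Q(I-H)g\|\le r^2 . \tag{A.7}$$

Put $\mathrm{RSS}_\omega=\sum_{g\in\mathcal F}\|g-P_\omega g\|_\omega^2$. For a function $T(x,y)$, define

$$H[T]=\frac1n\sum_{i,j}\chi(X_i)\chi(X_j)H_{ij}T(X_i,X_j).$$

The Cauchy–Schwarz inequality gives

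$$H[T]^2\le V\max_i\sum_jT(X_i,X_j)^2 . \tag{A.8}$$

For a partition $\mathcal C$, let $T_{\mathcal C}(x,y)$ be the indicator that $x$ and $y$ share a cell. Set $\epsilon=c_0/(8\,\#\mathcal F)$.

**Lemma 2.** *Assume* (A.6). *Suppose that for each $\omega$ there is a set $S_\omega$ with*

$$\|\chi1_{S_\omega^c}\|_\omega^2\le\epsilon r^{-2}\,\mathrm{RSS}_\omega, \tag{A.9}$$

*and that $S_\omega$ either meets at most $M$ cells of $\mathcal C$ or contains at most $C_1\log n$ design points, with $C_1$ fixed. Then $H[T_{\mathcal C}]\ge c_0/(4M)$.*

*Proof.* If $S_\omega$ meets at most $M$ cells, let $S$ be their union. Otherwise let $S$ be the set of design points in $S_\omega$. In both cases,

$$\|P_\omega\chi\|_\omega^2\le2\|P_\omega(\chi1_S)\|_\omega^2+2\epsilon r^{-2}\mathrm{RSS}_\omega .$$

Splitting $S$ into cells or into points gives

$$\|P_\omega(\chi1_S)\|_\omega^2\le M\sum_{Z\in\mathcal C}\|P_\omega(\chi1_Z)\|_\omega^2+C_1\log n\sum_i\|P_\omega(\chi1_{\{X_i\}})\|_\omega^2 .$$

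The combined inequality does not involve $S_\omega$, so no measurable choice of these sets is needed. Integrate it, using (2.3), (A.7), and $n^{-1}\sum_{X_i\in Q}H_{ii}\le V^{1/2}$. The result is

$$c_0-r^2\le\langle\chi,H\chi\rangle\le2MH[T_{\mathcal C}]+2C_1V^{1/2}\log n+c_0/4 .$$

By (A.6), $V^{1/2}\log n\le\sigma^{-1}r^2\log n\to0$, and the lemma follows. ∎

### A.3. Lower bounds for arbitrary windows

Let $\mathcal V\subset\Pi_{N+d}$ be a linear space of dimension greater than $N$. For each $\omega$, some $q\in\mathcal V$ with a unit coefficient vector satisfies the $N$ linear equations $\mathbf X^TW_\omega(\chi q)=0$. The fit to $\chi q$ then vanishes, so the Cauchy–Schwarz inequality gives

$$\|\chi q\|_\omega^2=\|\chi q-P_\omega(\chi q)\|_\omega^2\le\mathrm{RSS}_\omega .$$

Choose one such $q$ from each of at most $d+1$ spaces. With $K=\{(d+1)/\epsilon\}^{1/2}$, Chebyshev's inequality shows that

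$$S_\omega=\{x\in[0,1]^d:\ |q(x)|\le Kr\text{ for each chosen }q\}$$

satisfies (A.9).

**Proof of (L) in Theorem 1(b).** Here $N=p+1$. Take $r^4=n^{-4N/(4N+d)}$ and $\ell=(Kr)^{1/N}$. For each $j$, use the space of polynomials in $x_j$ alone of degree at most $N$. By Lemma 1 with $k=1$, applied in each coordinate, $S_\omega$ meets boundedly many cells of the $\ell$-grid. Lemma 2, (A.8), and (A.5) give $c\le Vn\ell^d$. Since $n\ell^d\asymp r^{-4}$, we get $V\ge cr^4$. ∎

**Proof of (L) in Theorem 2.** Take $r^4=(\log n/n)^{2N/(2N+1)}$ and $\ell=(Kr)^{1/N}$. Use the two univariate spaces of degree $N$, and also $\Pi_{p+1}$. As before, the first two confine $S_\omega$ to boundedly many squares of side $\ell$.

Let $\eta_l=2^{-l}\ell$, $0\le l<J$, be all the scales of this form that are at least $(Kr)^{1/(p+1)}$. Since $p+1<N$, we have $J\asymp\log n$. In each square, apply Lemma 1 with $k=2$ to the polynomial chosen from $\Pi_{p+1}$. It follows that $S_\omega$ meets at most $C\ell/\eta_l$ cells of the $\eta_l$-grid $\mathcal C_l$. By Lemma 2, $H[T_{\mathcal C_l}]\ge c\eta_l/\ell$. Hence

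$$T=\sum_{l<J}\eta_l^{-1}T_{\mathcal C_l}\quad\text{satisfies}\quad H[T]\ge cJ/\ell .$$

At each point, $T$ is at most twice its largest term, so $T^2\le4\sum_l\eta_l^{-2}T_{\mathcal C_l}$. Also $\eta_l^2\ge Kr\ge n^{-1/4}$, so (A.5) applies and gives $\sum_jT(X_i,X_j)^2\le CnJ$. By (A.8),

$$V\ge\frac{cJ}{n\ell^2}\ge c\,\frac{\log n}{n}\,r^{-2/N}=cr^4 .\qquad∎$$

**Proof of the right inequality in Theorem 3(b).** Let $D$ be the least integer with $D\ge d$ and $\binom{D+k}{k}>N$. Then $D\le N+d$. Since $\binom{D+k}{k}>D^k/k!$, we also have

$$D\le d+(k!N)^{1/k}\le C_d(p+1)^{d/k}.$$

Take $r^4=n^{-4D/(4D+1)}$ and $\eta=(Kr)^{1/D}\asymp n^{-1/(4D+1)}$. Then $n\eta^d\ge\log n$.

For an orthogonal matrix $O$, let $\pi_Ox$ be the first $k$ coordinates of $Ox$. Use the single space $\{q\circ\pi_O:\deg q\le D\}$. If $q\circ\pi_O$ has a unit coefficient vector, then the coefficient norm of $q$ is bounded below, uniformly in $O$. Let $\mathcal C_O$ be the inverse image under $\pi_O$ of the $\eta$-grid in $\mathbb R^k$. Lemmas 1 and 2 give $H[T_{\mathcal C_O}]\ge c\eta^{k-1}$ for every $O$.

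We now average over projections, as in Kaufman (1968). Let $T$ be the Haar average of $T_{\mathcal C_O}$, so that $H[T]\ge c\eta^{k-1}$. The first $k$ coordinates of a uniform unit vector have norm at most $t$ with probability $O(t^k)$. Therefore

$$T(x,y)\le C\min(1,\eta/|x-y|)^k .$$

Summing over dyadic shells with (A.5), and using $d\in\{2k-1,2k\}$, we get

$$\sum_jT(X_i,X_j)^2\le Cn\eta^d\sum_{l\ge0:\ 2^l\eta\le2\sqrt d}2^{(d-2k)l}\le Cn\eta^{2k-1}.$$

By (A.8), $V\ge c/(n\eta)\ge cr^4$. Thus (L) holds at the rate $n^{-4D/(4D+1)}$, and $s^*(p,d)\le2dD$. ∎

### A.4. The lower bound for unimodal windows

**Lemma 3.** *There are constants $c,C_1$ such that the following holds for the designs fixed in Section A.2. If $A\subset Q_0$ is convex, has diameter $\Delta$, and has $n_A>C_1\log n$, then for some $j$,*

$$\min_{q\in\Pi_p}\sum_{X_i\in A}\{X_{ij}^{p+1}-q(X_i)\}^2\ge c\,n_A\Delta^{2p+2},$$

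*where $X_{ij}$ is the $j$th coordinate of $X_i$.*

*Proof.* The set $A$ contains more than $d$ design points, so it has nonempty interior. By John's (1948) theorem, it contains an open ellipsoid $\mathcal E=\{z+Lu:|u|<1\}$ whose closure, dilated by $d$ about $z$, contains $A$. Apply the first inequality in (A.4) to the dilation of $\mathcal E$ by $d+1$. Since $f$ is bounded above and below, this gives $nP(\mathcal E)\ge cn_A$ when $C_1$ is large.

Some row $j$ of $L$ has norm at least $c\Delta$. For $g=x_j^{p+1}-q$, the part of $g(z+Lu)$ of degree $p+1$ is $(Lu)_j^{p+1}$, which has coefficient norm at least $c\Delta^{p+1}$. Apply Lemma 1 to $\Delta^{-p-1}g(z+Lu)$ with a small constant $\eta$. It shows that $g^2>c\Delta^{2p+2}$ on at least half of the volume of $\mathcal E$. This part of $\mathcal E$ belongs to the class in (A.4). By the second inequality there, it contains at least $cn_A$ design points when $C_1$ is large. ∎

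**Proof of (L) in Theorem 1(a).** Take $r^4=n^{-4(p+1)/(4(p+1)+d)}$ and $\eta=(K'r)^{1/(p+1)}$, with $K'$ a large constant. Fix $\omega$, and consider the convex sets $A_t=\{x\in Q_0:v_\omega(x)>t\}$, $t>0$.

Call $A_t$ *small* if it has diameter at most $\eta$ or contains at most $C_1\log n$ design points. Let $S_\omega$ be the union of the small sets. Because the sets are nested, $S_\omega$ itself has one of these two properties. In the first case, it meets at most $2^d$ cells of the $\eta$-grid.

For $x\in Q_0\setminus S_\omega$, only sets that are not small contribute to $v_\omega(x)=\int_0^\infty1_{A_t}(x)\,dt$. Put $g_j=\tilde\chi x_j^{p+1}$. By Lemma 3 and $v_\omega\le w_\omega\le\Lambda v_\omega$,

$$\begin{aligned}\|\chi1_{S_\omega^c}\|_\omega^2&\le\frac\Lambda n\int_{\{t:\,A_t\text{ not small}\}}n_{A_t}\,dt\\&\le\frac{C}{n\eta^{2p+2}}\sum_j\int_0^\infty\sum_{X_i\in A_t}(g_j-P_\omega g_j)^2(X_i)\,dt\le\frac{C\,\mathrm{RSS}_\omega}{(K'r)^2}.\end{aligned}$$

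This gives (A.9) for large $K'$. Lemma 2, (A.8), and (A.5) now yield $c\le Vn\eta^d$. Since $n\eta^d\asymp r^{-4}$, we conclude that $V\ge cr^4$. ∎
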